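# The Optimal Spectral Bound on the Entropy of Heterogeneous Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-determinant relaxation treats discrete data as Gaussian after adding 1/12 to every eigenvalue of the covariance matrix. It underlies the group graphical lasso for pairwise exponential Markov random fields (PE-MRFs), whose solver would run just as fast with another function of the eigenvalues. Here, we ask which function is best. We prove that the largest entropy of an integer-valued vector with given covariance eigenvalues is the sum of the one-dimensional maximum entropies at those eigenvalues. We also find the best such bound for binary data that is exact on independent bits. Both follow from a tensorization theorem, which gives a convex upper bound on the log-partition function of heterogeneous models that strictly improves the log-determinant entropy bound. We then derive the *spectral graphical lasso*, which costs one eigendecomposition per iteration. For integer and Gaussian nodes satisfying an incoherence condition, it recovers the graph from logarithmically many samples, down to exponentially weak edges.

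## 1 Introduction

Convex methods for Markov random fields often rest on an upper bound for the entropy. For an integer-valued vector $Y$ with covariance $\Sigma$, the standard choice is

$$H(Y)\le \tfrac12\log\det\big(2\pi e(\Sigma+I/12)\big). \tag{1}$$

It is proved by *dithering*, that is, by adding uniform noise on the unit cube. Wainwright and Jordan [19] used (1) for inference, and Banerjee et al. [2] used it to learn Ising models. Park, Hallac, Boyd and Leskovec [14] extended it to PE-MRFs, in which only some nodes are dithered, and solved the resulting problem by the alternating direction method of multipliers (ADMM).

The bound (1) is never attained. It assigns 0.176 nats to a constant, and overestimates a fair bit by the same amount. However, the speed of the algorithm in [14] depends only on the bound being a sum over eigenvalues. This raises a question: *how much entropy can a discrete vector have, given the eigenvalues of its covariance?*

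In this paper, we answer it. Let $f_{\mathbb Z}(v)$ be the largest entropy of an integer random variable with variance $v$. If $\Sigma$ has eigenvalues $v_1,\dots,v_d$, then

$$H(Y)\le \sum_{i=1}^d f_{\mathbb Z}(v_i), \tag{2}$$

and equality is attained for every spectrum. This does not follow by applying subadditivity to the principal components. They are not integer-valued, and a single one can carry all the entropy of $Y$.

**Summary of Contributions.**

- We show that node-wise entropy bounds pass to the spectrum of the whole field whenever they are convex in the logarithm of the variance.
- We prove (2), identify its equality cases, and find the optimal binary counterpart.
- We derive a convex bound on the log-partition function and an ADMM algorithm with the same cost per iteration as in [14].
- We prove a sparsistency theorem that needs no assumption on separator sets.

### 1.1 Related Work on Entropy Bounds

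To our knowledge, the sharp spectral bound has not been determined before. We describe the closest results below.

**Integer Variables.** The scalar case of (1) is due to Massey and Willems. Mow [13] and Rioul [16] improved it by Poisson summation, and Tamir [17] extended it to stationary processes. Given the full mean and covariance, the entropy maximizer on $\mathbb Z^d$ is a discrete Gaussian [1]. Evaluating its entropy requires the partition function that we want to bound.

**Variational Bounds.** Tree-reweighted bounds [18] use pairwise marginals, and we do not claim to dominate them. Li and Risteski [10] obtain multiplicative guarantees from the constant entropy bound $d\log2$. The basic quantum bound of Beyler and Bach [4] is spectral, but lowers this constant by at most $\log(d+1)$. Ours can lower it all the way to zero.

**Borrowed Ideas.** Working one coordinate at a time is standard for Gaussian lattice sums [8] and for entropies [9]. We combine this with Weyl's inequality [20] and two convexity properties of theta functions. Those properties appear in Faulhuber and Steinerberger [7], and we include short proofs. Section 5 uses a Gaussian smoothing step from [3] and the graphical lasso analysis of [15].

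## 2 Problem Setup

Consider a PE-MRF with node potentials $Y_r=B_r(X_r)\in\mathbb R^{m_r}$, and let $Y=(Y_1,\dots,Y_p)\in\mathbb R^d$. Let $\nu_r$ be the image under $B_r$ of the base measure of node $r$, and let $\nu=\bigotimes_r\nu_r$. The log-partition function is

$$A(a,K)=\log\int \exp\big(a^Ty-\tfrac12y^TKy\big)\,\nu(dy).$$

The edges of the graph are the nonzero off-diagonal blocks $K_{st}$. As in [14], we assume that the family is regular.

We measure entropy relative to $\nu$, so a vector with law $P$ has $H(Y)=-\mathbf E\log\frac{dP}{d\nu}(Y)$. All laws have finite second moments, and we assume $\int e^{-\|y\|^2}d\nu_r<\infty$. Then $H\in[-\infty,\infty)$ and the chain rule holds. Decreasing $\nu$ can only decrease $H$.

### 2.1 Entropy Profiles

For a symmetric matrix $M$, we write $\mathbf{Tr}\,f(M)$ for the sum of $f$ over its eigenvalues.

**Definition.** A *profile* is a nondecreasing concave function $f:(0,\infty)\to\mathbb R$ such that $s\mapsto f(e^s)$ is convex. We set $f(0)=f(0+)$. Node $r$ *obeys* $f$ if every random vector $Z$ with a density relative to $\nu_r$ satisfies $H(Z)\le\mathbf{Tr}\,f(\mathbf{Cov}[Z])$.

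We use two standard facts about nondecreasing concave $f$. First, $\mathbf{Tr}\,f$ is concave and nondecreasing on the positive semidefinite cone. Second, for any orthonormal basis $\{u_i\}$,

$$\mathbf{Tr}\,f(M)\le\sum_i f(u_i^TMu_i). \tag{3}$$

### 2.2 Examples of Profiles

**Continuous Nodes.** If $\nu_r$ is at most Lebesgue measure, the node obeys $f_{\mathbb R}(v)=\frac12\log(2\pi ev)$.

**Separated Nodes.** Suppose $\nu_r$ is at most counting measure on a set whose points are at $\ell_\infty$ distance at least one. These are the discrete nodes of [14], rescaled to unit separation. By dithering, they obey $f_D(v)=\frac12\log\big(2\pi e(v+\frac1{12})\big)$.

**Lattice Nodes.** We call a separated node a *lattice node* if any two of its values differ by at least one in the first coordinate where they differ. This includes all scalar separated nodes and all integer-valued potentials, hence the Ising, categorical and Poisson nodes of [14]. Define

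$$\psi(k)=\log\sum_{j\in\mathbb Z}e^{-kj^2/2},\qquad f_{\mathbb Z}(v)=\min_{k>0}\Big\{\frac{kv}2+\psi(k)\Big\}.$$

Let $N_k$ be the *discrete Gaussian*, with $\mathbf{Pr}[N_k=j]\propto e^{-kj^2/2}$. Its variance $V(k)=-2\psi'(k)$ decreases strictly from $\infty$ to $0$. The minimum above is attained where $V(k)=v$, and it equals $H(N_k)$.

**Binary Nodes.** These are lattice nodes with values in $\{0,1\}^{m_r}$. Let $h(v)$ be the entropy of a bit with variance $v$, and define

$$f_{\rm bin}(v)=\begin{cases}h(v)&v\le1/4,\\ \frac12\log(16v)&v\ge1/4.\end{cases}$$

Lemma 3.3 shows that the last two node types obey $f_{\mathbb Z}$ and $f_{\rm bin}$.

## 3 Bounding the Log-Partition Function: Spectral Approach

### 3.1 Upper Bound on the Entropy

**Notation.** Partition a covariance matrix $M$ into blocks. Its $r$-th *pivot* $P_r$ is the covariance of the residual of block $r$ after linear regression on the earlier blocks. Equivalently, $P_r$ is the minimum over $W$, in the semidefinite order, of $[-W,I,0]\,M\,[-W,I,0]^T$. Pivots are therefore nondecreasing, concave and superadditive in $M$.

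**Lemma 3.1** *If $M\succ0$ has pivots $P_r$ and $g(e^s)$ is convex in $s$, then $\sum_r\mathbf{Tr}\,g(P_r)\le\mathbf{Tr}\,g(M)$. If $g$ is a profile, this also holds for $M\succeq0$.*

*Proof.* Rotate within each block so that every $P_r$ is diagonal. Then $M=LPL^T$, where $L$ is unit lower triangular and $P=\mathbf{diag}(P_1,P_2,\dots)$. The triangular matrix $LP^{1/2}$ has eigenvalues $\sqrt{P_{ii}}$, and its squared singular values are the eigenvalues $v_i$ of $M$.

Weyl's inequality [20] states that the log-moduli of the eigenvalues of an invertible matrix are majorized by the logarithms of its singular values. So $(\log P_{ii})_i$ is majorized by $(\log v_i)_i$, and convexity gives $\sum_i g(P_{ii})\le\sum_i g(v_i)$. For singular $M$, apply this to $M+tI$, use monotonicity, and let $t\downarrow0$. ∎

**Theorem 3.2** *Divide the nodes into ordered groups, where every node of group $j$ obeys a profile $f_j$. Let $Y$ have covariance $\Sigma$, and let $\Sigma_j$ be the pivots of $\Sigma$ with respect to the groups. Then*

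$$H(Y)\le\mathcal S(\Sigma):=\sum_j\mathbf{Tr}\,f_j(\Sigma_j),$$

*and $\mathcal S$ is concave and nondecreasing. With a single group, $H(Y)\le\mathbf{Tr}\,f(\Sigma)$.*

*Proof.* Order the nodes group by group, and let $P_r$ be the pivots of $\Sigma$ with respect to the nodes. The conditional mean predicts at least as well as linear regression, so $\mathbf E\,\mathbf{Cov}[Y_r\mid Y_{<r}]\preceq P_r$. For $r$ in group $j$, apply the node-wise bound to each conditional law. Concavity and monotonicity then give

$$H(Y_r\mid Y_{<r})\le\mathbf E\,\mathbf{Tr}\,f_j(\mathbf{Cov}[Y_r\mid Y_{<r}])\le\mathbf{Tr}\,f_j(P_r).$$

The matrices $P_r$ in group $j$ are the pivots of $\Sigma_j$. By Lemma 3.1, their contributions sum to at most $\mathbf{Tr}\,f_j(\Sigma_j)$, and the chain rule gives the bound. Finally, each term of $\mathcal S$ is a composition of concave nondecreasing maps. ∎

To apply the theorem, we need the Poisson summation formula. With $q=e^{-2\pi^2/k}$, it reads

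$$\sum_{j\in\mathbb Z}e^{-k(j-y)^2/2}=\sqrt{\frac{2\pi}k}\,\vartheta_k(y),\qquad \vartheta_k(y)=1+2\sum_{j\ge1}q^{j^2}\cos(2\pi jy). \tag{4}$$

Note that $\vartheta_k$ is maximized exactly at the integers.

**Lemma 3.3** *The functions $f_{\mathbb Z}$ and $f_{\rm bin}$ are profiles, and $f_{\mathbb Z}(e^s)$ is strictly convex. Lattice nodes obey $f_{\mathbb Z}$, and binary nodes obey $f_{\rm bin}$. Moreover,*

$$\max\{f_{\mathbb R},f_{\rm bin}\}\le f_{\mathbb Z}<f_D.$$

*Proof.* *The lattice profile.* We first show that $\psi$ is strictly convex in $\log k$. By (4), $\psi(k)=\frac12\log(2\pi/k)+\psi(4\pi^2/k)$, so it suffices to treat $k\ge2\pi$. The second derivative in $\log k$ is $\mathbf{Var}[T]-\mathbf E[T]$, where $T=kN_k^2/2$. Every nonzero value of $T$ is at least $\pi$, so $\mathbf E[T^2]\ge\pi\mathbf E[T]$. Since $xe^{-x}$ decreases for $x\ge1$,

$$\mathbf E[T]\le2\sum_{j\ge1}\pi j^2e^{-\pi j^2}<1.$$

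Hence $\mathbf{Var}[T]-\mathbf E[T]\ge(\pi-2)\mathbf E[T]>0$.

The function $f_{\mathbb Z}$ is a minimum of increasing affine functions, so it is nondecreasing and concave. At $v=V(k)$, we have $vf_{\mathbb Z}'(v)=-k\psi'(k)$. This decreases strictly in $k$, and so increases strictly in $v$. Thus $f_{\mathbb Z}(e^s)$ is strictly convex.

*The binary profile.* With $u=\sqrt{1-4v}$,

$$h'(v)=\frac{2\operatorname{artanh}u}{u},\qquad vh'(v)=\frac12-\sum_{j\ge1}\frac{u^{2j}}{4j^2-1}.$$

So $h'$ is positive and decreasing, while $vh'$ is increasing. The two pieces of $f_{\rm bin}$ meet at $v=1/4$ with value $\log2$ and slope $2$. Hence $f_{\rm bin}$ is a profile.

*Scalar nodes.* A bit obeys $f_{\rm bin}$ by definition. Now let $Z$ have mean $m$ and take values in a set $\Lambda$ with gaps at least one. Let $y$ be the least element of $\{1\}\cup\big((\Lambda-m)\cap[0,\infty)\big)$. The nonnegative points of $\Lambda-m$, in increasing order, are at least $y,y+1,\dots$. The negative points, in decreasing order, are at most $y-1,y-2,\dots$. By Gibbs' inequality and (4),

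$$H(Z)\le\frac k2\mathbf{Var}[Z]+\log\sum_{z\in\Lambda}e^{-k(z-m)^2/2}\le\frac k2\mathbf{Var}[Z]+\psi(k). \tag{5}$$

Minimizing over $k$ gives $H(Z)\le f_{\mathbb Z}(\mathbf{Var}[Z])$.

*Vector nodes.* Given the earlier coordinates, each coordinate of a lattice node lies in a set with gaps at least one, and each coordinate of a binary node is a bit. The proof of Theorem 3.2, applied to the coordinates of the node, gives the claim.

*Comparisons.* By (4), $\psi(k)\ge\frac12\log(2\pi/k)$, so $f_{\mathbb Z}\ge f_{\mathbb R}$. Bits are integers, so $h\le f_{\mathbb Z}$. Also $\frac12\log(16v)<f_{\mathbb R}(v)$, because $16<2\pi e$. Finally, $f_{\mathbb Z}(V(k))$ is the differential entropy of $N_k$ plus uniform noise. That variable has variance $V(k)+1/12$ and is not Gaussian, so $f_{\mathbb Z}<f_D$. At zero, $f_{\mathbb Z}(0)=0<f_D(0)$. ∎

We now group the nodes by the four types in Section 2.2. Let $D$ be diagonal, with entries $1/12$ on discrete coordinates and $0$ on continuous ones.

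**Corollary 3.4** *Let $\mathcal O$ be a convex set of pairs $(m,M)$ with $M\succeq mm^T$ that contains all realizable first and second moments. Then*

$$A(a,K)\le U(a,K):=\sup_{(m,M)\in\mathcal O}\Big\{a^Tm-\tfrac12\langle K,M\rangle+\mathcal S(M-mm^T)\Big\}.$$

*The objective is concave, and $U$ is convex. Furthermore,*

$$\mathcal S(\Sigma)\le\tfrac12\log\det\big(2\pi e(\Sigma+D)\big), \tag{6}$$

*with strict inequality if there is a lattice node and the right side is finite.*

*Proof.* Under the model, $A=\mathbf E[a^TY-\frac12Y^TKY]+H(Y)$, so Theorem 3.2 gives $A\le U$. The objective is concave because $M-mm^T$ is matrix concave. The function $U$ is a supremum of affine functions. The $j$-th pivot of $\Sigma+D$ is at least $\Sigma_j+D_j$, where $D_j$ is the $j$-th block of $D$. Since a determinant factors over pivots, (6) follows from Lemma 3.3. ∎

The right side of (6) is the entropy term in Theorem 3.1 of [14].

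### 3.2 Optimality

The next theorem shows that no function of the eigenvalues, additive or not, improves on (2).

**Theorem 3.5** *For any $v_1,\dots,v_d>0$, the maximum Shannon entropy of a $\mathbb Z^d$-valued vector whose covariance has these eigenvalues is $\sum_if_{\mathbb Z}(v_i)$. Up to permutation and integer translation, the only maximizer has independent discrete Gaussian coordinates.*

*Proof.* The upper bound follows from Theorem 3.2 and Lemma 3.3. Independent coordinates $N_{k_i}$ with $V(k_i)=v_i$ attain it.

Suppose equality holds. By strict convexity in Lemma 3.1, the scalar pivots of $\Sigma$ are a permutation of its eigenvalues, so they sum to $\mathbf{Tr}\,\Sigma$. The $i$-th pivot is at most $\Sigma_{ii}$, with equality only if $Y_i$ is uncorrelated with the earlier coordinates. Thus $\Sigma$ is diagonal. Equality then holds throughout

$$H(Y)\le\sum_iH(Y_i)\le\sum_if_{\mathbb Z}(\Sigma_{ii}).$$

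The first equality gives independence. The second gives equality in (5) for each coordinate, which forces an integer mean and a discrete Gaussian law. ∎

A bit has variance at most $1/4$, but the eigenvalues of a binary vector can be larger. We show that our continuation of $h$ is forced.

**Theorem 3.6** *Let $g:[0,\infty)\to\mathbb R$ be continuous. Suppose $H(Y)\le\mathbf{Tr}\,g(\mathbf{Cov}[Y])$ for all $d$ and all $Y\in\{0,1\}^d$, with equality when the coordinates are independent. Then $g\ge f_{\rm bin}$. The function $f_{\rm bin}$ itself has both properties.*

*Proof.* The last statement follows from Theorem 3.2 and the definition of $h$. Taking $d=1$ shows that $g=h$ on $[0,1/4]$.

Fix $t>1$ and set $\beta=1-1/t$. Let $S=d^{-1/2}\sum_i(2Y_i-1)$. Give $Y$ the Curie–Weiss law, with density $e^{\beta S^2/2}/Z_d$ relative to the uniform law. Under the uniform law, $S$ converges to a standard Gaussian, and $\mathbf Ee^{\beta'S^2/2}\le(1-\beta')^{-1/2}$ for $0<\beta'<1$. By uniform integrability, $Z_d\to\sqrt t$, and the Curie–Weiss moment $t_d=\mathbf E[S^2]$ tends to $t$. Therefore

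$$H(Y)=d\log2-\frac{\beta t_d}2+\log Z_d=d\log2-\frac{t-1}2+\frac12\log t+o(1).$$

By symmetry, the covariance has one eigenvalue $t_d/4$ and $d-1$ eigenvalues $\frac14\big(1-\frac{t_d-1}{d-1}\big)$. Since $h'(1/4)=2$,

$$\mathbf{Tr}\,g(\mathbf{Cov}[Y])=g(t/4)+(d-1)\log2-\frac{t-1}2+o(1).$$

Comparing the two displays gives $g(t/4)\ge\log2+\frac12\log t=f_{\rm bin}(t/4)$. ∎

### 3.3 Approximated Maximum Likelihood: Spectral Graphical Lasso

Continuous nodes also obey $f_{\mathbb Z}$. At some cost in tightness, we can therefore put them in one group with the lattice nodes and obtain a closed form. Let $\psi_-(k)=\log\sum_{j\in\mathbb Z}e^{-k(j-1/2)^2/2}$.

**Corollary 3.7** *If every node is a continuous or lattice node and $K\succ0$, then*

$$A(a,K)\le\tfrac12a^TK^{-1}a+\mathbf{Tr}\,\psi(K). \tag{7}$$

*If $\nu$ is the product of counting and Lebesgue measure on $\mathbb Z^{d_1}\times\mathbb R^{d_2}$, then also*

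$$A(a,K)\ge\tfrac12a^TK^{-1}a+\mathbf{Tr}\,\psi_-(K).$$

*On $\mathbb Z^d$, both bounds are attained for every spectrum of $K$.*

*Proof.* Applying (3) in an eigenbasis of $K$ gives $\mathbf{Tr}\,f_{\mathbb Z}(\Sigma)\le\frac12\langle K,\Sigma\rangle+\mathbf{Tr}\,\psi(K)$. Insert this into $A=\mathbf E[a^TY-\frac12Y^TKY]+H(Y)$ and maximize over the mean to get (7).

For the lower bound, Jacobi's triple product gives

$$\vartheta_k(y)=\prod_{j\ge1}(1-q^{2j})\big(1+2q^{2j-1}\cos(2\pi y)+q^{4j-2}\big).$$

So $\min_y\vartheta_k(y)=\vartheta_k(1/2)\le1$. Complete the square and integrate out one coordinate at a time. Each step contributes a factor of at least $e^{\psi_-(P_i)}$, where $P_i$ is the corresponding pivot of $K$.

Next, $\log\vartheta_k(1/2)$ is a sum of terms $\log(1-e^{-x})$ with $x$ proportional to $1/k$. The derivative of such a term in $\log k$ is $-x/(e^x-1)$, which decreases in $k$. Lemma 3.1 therefore applies to $-\psi_-$, and gives $\sum_i\psi_-(P_i)\ge\mathbf{Tr}\,\psi_-(K)$.

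For equality, take $K$ diagonal, with $K^{-1}a=0$ for the upper bound and $K^{-1}a=(\frac12,\dots,\frac12)$ for the lower bound. ∎

In particular, an ellipsoidal Gaussian puts the most mass on $\mathbb Z^d$ when it is centered at a lattice point and aligned with the axes.

Following [14], we substitute (7) into the penalized likelihood. Minimizing over $a$ leaves the *spectral graphical lasso*,

$$\underset{K\succ0}{\text{minimize}}\quad\langle K,\hat\Sigma\rangle+2\,\mathbf{Tr}\,\psi(K)+\lambda\sum_{s\ne t}w_{st}\|K_{st}\|_F, \tag{8}$$

where $\hat\Sigma$ is the covariance of $n$ independent samples. This problem is strictly convex.

## 4 Optimization Algorithm

We solve (8) by ADMM [5], with consensus variable $Z$, scaled dual variable $W$ and penalty parameter $\rho>0$. Only the first update differs from [14].

**$K$-Update.** Compute the eigendecomposition $\rho(Z-W)-\hat\Sigma=Q\,\mathbf{diag}(\gamma_i)\,Q^T$. Set $K=Q\,\mathbf{diag}(k_i)\,Q^T$, where $k_i$ solves

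$$\rho k_i-V(k_i)=\gamma_i.$$

The left side increases from $-\infty$ to $\infty$, so the root is unique and can be found by bisection.

**$Z$-Update.** Set $Z=K+W$. Then multiply each nonzero off-diagonal block by $\big(1-\lambda w_{st}/(\rho\|Z_{st}\|_F)\big)_+$.

**$W$-Update.** Add $K-Z$ to $W$.

**Algorithmic Complexity.** By (4), $V$ can always be evaluated from series whose terms decay at least as fast as $j^2e^{-\pi j^2}$. An iteration is therefore dominated by the $O(d^3)$ eigendecomposition.

## 5 Sparsistency

In this section, the nodes are scalar, $w_{st}=1$, and $\nu$ is the product of counting and Lebesgue measure on $\mathbb Z^{d_1}\times\mathbb R^{d_2}$. We write $K$ for the true parameter.

**Notation.** We use $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $|||\cdot|||$ for the largest absolute row sum. Let $S$ be the support of $K$, including the diagonal, and let $\Delta$ be the largest number of nonzero entries in a row. Set

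$$\Gamma=K^{-1}\otimes K^{-1},\qquad\kappa_\Sigma=|||K^{-1}|||,\qquad\kappa_\Gamma=|||(\Gamma_{SS})^{-1}|||.$$

Note that $\kappa_\Gamma\kappa_\Sigma^2\ge1$.

**Assumptions.**

1. Scale: $0\prec K\preceq\bar kI$ for some $\bar k\le4$. We set $\varepsilon=82e^{-2\pi^2/\bar k}$.
2. Incoherence: $|||\Gamma_{S^cS}(\Gamma_{SS})^{-1}|||\le1-\alpha$ for some $\alpha\in(0,1]$.

For $\bar k=1$, we have $\varepsilon<2.2\times10^{-7}$. The usual smoothing estimates for lattice Gaussians [12] require $\bar k$ to shrink like $1/\log p$. The following one is uniform in $p$.

**Lemma 5.1** *Suppose the scale assumption holds and $K\succeq2\varepsilon I$. Then, for every $a$, the covariance $\Sigma$ of the model satisfies*

$$-\varepsilon K^{-2}\preceq\Sigma-K^{-1}\preceq2\varepsilon K^{-2}.$$

*In particular, $\Sigma\preceq2K^{-1}$ and $\|\Sigma^{-1}-K\|\le2\varepsilon$. Also, $0\le1/k-V(k)\le\varepsilon/\bar k^2$ for $0<k\le\bar k$.*

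*Proof.* Here $q=e^{-2\pi^2/\bar k}<0.0072$. For $\vartheta=\vartheta_{\bar k}$, the series (4) gives $\vartheta\ge0.985$, $|\vartheta'|\le12.6q$ and $|\vartheta''|\le79q$. Hence $|(\log\vartheta)''|\le82q=\varepsilon$.

Let $G(y)=\sum_{i\le d_1}\log\vartheta(y_i)$ and $C=K^{-1}-I/\bar k\succeq0$. The law $\mathcal N(m,K^{-1})$ is the convolution of $\mathcal N(m,C)$ and $\mathcal N(0,I/\bar k)$. Integrating its density against $\nu$ and using (4) gives

$$A(Km,K)-\tfrac12m^TKm=\log\mathbf E\,e^{G(m+C^{1/2}z)}+\text{const},$$

where $z$ is standard Gaussian. Differentiating twice in $m$,

$$K\Sigma K-K=\tilde{\mathbf E}[\nabla^2G]+\widetilde{\mathbf{Cov}}[\nabla G],$$

where tildes refer to the law of $z$ tilted by $e^G$. The first term has norm at most $\varepsilon$, and the second is positive semidefinite.

Since $\varepsilon\|C\|\le1/2$, the negative log-density of the tilted law has Hessian at least $I/2$. The Brascamp–Lieb inequality [6] then gives $\widetilde{\mathbf{Var}}[\phi]\le2\tilde{\mathbf E}\|\nabla_z\phi\|^2$ for smooth $\phi$. Taking $\phi=u^T\nabla G$ for unit vectors $u$ shows that the second term has norm at most $2\|C\|\varepsilon^2\le\varepsilon$. This proves the first display. Its two consequences follow from $K\succeq2\varepsilon I$, the second after inverting.

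Finally, (4) gives

$$0\le\frac1k-V(k)=2\frac{d}{dk}\log\vartheta_k(0)\le\frac{79e^{-2\pi^2/k}}{k^2}.$$

The last expression increases on $(0,4]$. ∎

We use the deterministic part of the analysis of Ravikumar et al. [15, Lemmas 3–6]. Let $\mathcal G(M)$ be the ordinary graphical lasso with input $M$, which minimizes $\langle K',M\rangle-\log\det K'+\lambda\sum_{s\ne t}|K'_{st}|$. There is a universal $c_1\in(0,1]$ with the following property. Suppose incoherence holds, $M\succeq0$, and

$$0<\lambda\le\frac{c_1\alpha}{\Delta\kappa_\Gamma^2\kappa_\Sigma^3},\qquad\|M-K^{-1}\|_\infty\le\frac{\alpha\lambda}8. \tag{9}$$

Then $\mathcal G(M)$ is unique, is supported on $S$, and satisfies $\|\mathcal G(M)-K\|_\infty\le3\kappa_\Gamma\lambda$.

**Theorem 5.2** *Suppose both assumptions hold, and that*

$$\frac{48\kappa_\Sigma^2\varepsilon}\alpha\le\lambda\le\frac{c_1\alpha}{\Delta\kappa_\Gamma^2\kappa_\Sigma^3},\qquad\|K\|+3\kappa_\Gamma\Delta\lambda\le\bar k.$$

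*Then, for a universal $c_2>0$, with probability at least $1-4p^2\exp(-c_2n\alpha^2\lambda^2/\kappa_\Sigma^2)$, the solution $\hat K$ of (8) satisfies the following.*

1. *It has no false edges, and $\|\hat K-K\|_\infty\le3\kappa_\Gamma\lambda$.*
2. *Its graph is the true graph, provided that $|K_{st}|>3\kappa_\Gamma\lambda$ on every edge.*

*Proof.* The upper bound on $\lambda$ gives $\lambda\le\kappa_\Sigma$. The lower bound then gives $\varepsilon\le1/(48\kappa_\Sigma)$, so $K\succeq2\varepsilon I$ and Lemma 5.1 applies.

Since $\nabla_a^2A\preceq2K^{-1}$ for every $a$, each coordinate of $Y$ is sub-Gaussian with variance proxy $2\kappa_\Sigma$. By Bernstein's inequality and a union bound, $\|\hat\Sigma-\Sigma\|_\infty\le\alpha\lambda/16$ with the stated probability. We work on this event.

Let $\mathcal E=\{E:0\preceq E\preceq\varepsilon\bar k^{-2}I\}$. Since $1/\bar k\le\|K^{-1}\|\le\kappa_\Sigma$, every $E\in\mathcal E$ satisfies

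$$\|\hat\Sigma+E-K^{-1}\|_\infty\le\frac{\alpha\lambda}{16}+3\varepsilon\kappa_\Sigma^2\le\frac{\alpha\lambda}8.$$

By (9), $K_E=\mathcal G(\hat\Sigma+E)$ is supported on $S$ and is entrywise within $3\kappa_\Gamma\lambda$ of $K$. Hence $K_E\preceq\bar kI$. By Lemma 5.1, the map

$$E\mapsto K_E^{-1}-V(K_E)$$

sends $\mathcal E$ into itself. It is continuous, because the minimizers $K_E$ are unique and bounded. By Brouwer's theorem, it has a fixed point $E$.

At this point, $\hat\Sigma+E-K_E^{-1}=\hat\Sigma-V(K_E)$. The two sides are the gradients of the smooth parts of the graphical lasso and of (8). So $K_E$ satisfies the optimality conditions of (8), and $\hat K=K_E$ by strict convexity. Both statements follow. ∎

For fixed $\lambda$ and fixed model constants, $O(\log p)$ samples suffice. At the smallest admissible $\lambda$, the detection threshold is $144\kappa_\Gamma\kappa_\Sigma^2\varepsilon/\alpha$. The coefficient of $\varepsilon$ is unchanged by rescaling $K$, so the threshold is exponentially small in the variance scale $1/\bar k$. Taking $E=0$ gives the same guarantee for the undithered graphical lasso, but that objective does not come from an upper bound on $A$.

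## 6 Examples

These examples are computed from the formulas above. We report no simulations.

**Size of the Improvement.** The table lists the profiles in nats.

| Eigenvalue $v$ | 0 | 0.09 | 0.25 | 1 |
|---|---|---|---|---|
| $f_D$ | 0.176 | 0.543 | 0.870 | 1.459 |
| $f_{\mathbb Z}$ | 0 | 0.365 | 0.737 | 1.419 |
| $f_{\rm bin}$ | 0 | 0.325 | 0.693 | 1.386 |

For a model on $\mathbb Z^d$ where $K$ has eigenvalues $k_i\le4$, Corollary 3.7 and (4) show that (7) exceeds $A$ by at most $5\sum_ie^{-2\pi^2/k_i}$. Dithering replaces $\psi(k)$ by $\frac12\log(2\pi/k)+k/24$. Its error is $\sum_ik_i/24$, up to the same exponentially small amount.

**Categorical Nodes.** Consider one categorical node with $m$ indicators of probabilities $\pi_j$. By (3) and $-(1-\pi_j)\log(1-\pi_j)\le\pi_j$, our binary bound exceeds the entropy by at most one nat, for every $m$. The dithered bound exceeds it by at least $0.176m-\log(m+1)$.

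**A Path with a Weak Edge.** On $\mathbb Z^4$, take $K_{ii}=1/2$, $K_{12}=K_{23}=-1/4$ and $K_{34}=-0.001$, with no other edges. The spectrum lies in $[0.14,0.86]$, so Lemma 5.1 applies with $\bar k=1$.

The population target of the estimator in [14] is $(\Sigma+I/12)^{-1}=\Phi(\Sigma^{-1})$, where $\Phi(P)=12I-144(P+12I)^{-1}$. By the resolvent identity, $\Phi$ is 1-Lipschitz in spectral norm on $P\succeq0$. Let $K_0$ be $K$ without the edge $(3,4)$. Then $\|\Sigma^{-1}-K_0\|<0.0011$, while

$$\Phi(K_0)_{34}=0,\qquad|\Phi(K_0)_{13}|=\frac9{12.5\times156.125}>0.0046.$$

The target therefore has magnitude above $0.0035$ on the non-edge $(1,3)$ and below $0.0011$ on the edge $(3,4)$. No threshold recovers this path. The sparsistency argument in [14] appeals to the singleton-separator theorem of Loh and Wainwright [11], and this example shows that its conclusion does not carry over to the dithered matrix.

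In contrast, the unpenalized population solution $K^\circ$ of (8) satisfies $V(K^\circ)=\Sigma$. Lemma 5.1 gives $K^\circ\preceq\Sigma^{-1}\preceq I$, and then $\|(K^\circ)^{-1}-\Sigma\|\le\varepsilon$. Hence $\|K^\circ-K\|\le3\varepsilon<10^{-6}$, and thresholding recovers the path.

## 7 Conclusion

In this paper, we have determined the maximum entropy of an integer-valued vector with a given covariance spectrum, and found the best additive spectral bound that is exact on independent bits. These bounds combine across node types into a convex relaxation that improves the log-determinant entropy bound. The lattice bound also gives an estimator with the same cost per iteration, whose bias on integer and Gaussian nodes is exponentially small.

Two questions remain open. First, we do not know whether every $\ell_\infty$-separated vector node obeys $f_{\mathbb Z}$, so separated nodes that are not lattice nodes keep the profile $f_D$. Theorem 3.2 reduces this question to a single node, where it asks whether a packing of unit cubes can carry more Gaussian mass than the aligned grid. Second, our sparsistency theorem does not cover bounded alphabets or Poisson base measures, although the entropy bounds do.
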